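# A short self-contained proof of Buckley's theorem on the conjugate gradient and BFGS algorithms

Claude

*Autonomous unpublished manuscript*

Buckley showed that, for a strictly convex quadratic and exact line searches, BFGS updates may be made to the metric of the conjugate gradient algorithm at any chosen iterations without altering its directions or points. We prove this by one short induction whose hypothesis does not involve the metric. No property of conjugate gradients is assumed.

*Key words:* Conjugate gradient, BFGS update, Variable metric, Quadratic termination.

## Introduction

Buckley [2] studied an algorithm that mixes conjugate gradient (CG) steps with Broyden–Fletcher–Goldfarb–Shanno (BFGS) steps. Extending a result of Nazareth [6], he proved that it reproduces the ordinary CG algorithm on a strictly convex quadratic when line searches are exact. His argument has two layers. The first, which he quotes, is the induction of Hestenes and Stiefel [4] giving the CG orthogonality relations. The second is an induction that compares two sequences of points and verifies three assertions, each with and without an update. Our purpose is to show that the second layer can be dropped. We write both kinds of step as one formula and run the orthogonality argument on the combined algorithm itself, where the updates cost one extra line. Buckley's two identities for the metric then become by-products.

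The ingredients are known, and the contribution is the shorter route through them. Identity (5) below is the calculation behind [2, eq. (15)] and [6], and for $H=I$ it gives Shanno's interpretation of CG as memoryless BFGS [7]. The induction follows the classical pattern for conjugate directions. Kolda, O'Leary and Nazareth [5] apply that pattern to a general family of quasi-Newton updates, obtaining the CG directions up to scale. Forsgren and Odland [3] give a one-step test for a quasi-Newton direction to be parallel to the CG direction. Bourhis et al. [1, Theorem 4.1] prove equality of directions for limited-memory BFGS, using two layers as Buckley does.

## Background

Throughout, $f(x)=\tfrac12x^TAx-b^Tx$ on $\mathbb R^n$, with $A$ symmetric positive definite. From a given $x_0$, each algorithm computes $x_k=x_{k-1}+\lambda_kd_k$ by an exact line search, and it stops when the gradient $g_k=Ax_k-b$ vanishes. Put $\delta_k=x_k-x_{k-1}$ and $\gamma_k=g_k-g_{k-1}=A\delta_k$. Exactness of the search means that

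$$d_k^Tg_k=0. \tag{1}$$

Since $A$ is symmetric, it follows that for $1\le i\le k$

$$\delta_i^Tg_k=\delta_i^T(g_k-g_i)=\gamma_i^T(\delta_{i+1}+\dots+\delta_k). \tag{2}$$

A CG step in the metric $H$, a symmetric positive definite matrix, uses the direction

$$d_{k+1}=-Hg_k+\frac{\gamma_k^THg_k}{g_{k-1}^THg_{k-1}}\,d_k. \tag{3}$$

The *ordinary* CG algorithm starts with $d_1=-g_0$ and takes $H=I$ at every step.

For $\delta_k\ne0$ we have $\delta_k^T\gamma_k>0$, and the BFGS update of $H$ at $x_k$ is

$$U_k(H)=P_kHP_k^T+\frac{\delta_k\delta_k^T}{\delta_k^T\gamma_k},\qquad P_k=I-\frac{\delta_k\gamma_k^T}{\delta_k^T\gamma_k}. \tag{4}$$

Here $P_k$ is the projection along $\delta_k$ onto the hyperplane orthogonal to $\gamma_k$. If $v\perp\delta_k$ then $P_k^Tv=v$, so

$$U_k(H)\,v=P_kHv\qquad\text{for } v\perp\delta_k. \tag{5}$$

The update preserves positive definiteness: both terms of $v^TU_k(H)v$ are nonnegative, and when the second vanishes the first is $v^THv$.

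## A combined algorithm

Let $Q$ be any set of positive integers, the iterations at which the metric is to change. Buckley's algorithm starts with $H_0=I$ and $d_1=-g_0$. At $x_k$, with $k\ge1$ and $g_k\neq0$, it proceeds as follows.

- If $k\in Q$, then $H_k=U_k(H_{k-1})$ and $d_{k+1}=-H_kg_k$.
- If $k\notin Q$, then $H_k=H_{k-1}$ and $d_{k+1}$ is given by (3) in this metric.

Under either rule (1) gives

$$-g_k^Td_{k+1}=g_k^TH_kg_k>0, \tag{6}$$

which also holds for $k=0$. So every step is nonzero and the algorithm is well defined. The choice $Q=\emptyset$ is the ordinary CG algorithm.

**Theorem 1** (Buckley). *Let $f$ be a strictly convex quadratic and let line searches be exact. For every $Q$, the combined algorithm has the same directions and points as the ordinary CG algorithm, and it stops within $n$ steps. Moreover, whenever $g_k\ne0$,*

$$g_k^TH_kg_k=g_k^Tg_k\qquad\text{and}\qquad H_kg_j=g_j\quad\text{for } j>k. \tag{7}$$

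**Proof.** Both rules say that

$$d_{k+1}=-P_kH_{k-1}g_k. \tag{8}$$

For $k\in Q$ this is (5). For $k\notin Q$ it is (3), whose denominator equals $-g_{k-1}^Td_k=\gamma_k^Td_k$ by (6) and (1).

Set $P_0=I$. We show by induction that, as long as $g_k\neq0$,

$$d_{k+1}=-P_kg_k\qquad\text{and}\qquad d_{k+1}\perp\gamma_1,\dots,\gamma_k. \tag{9}$$

This is true for $k=0$. Let $k\geq1$ and suppose it is true for all smaller indices. Its second part and (2) make $g_k$ orthogonal to $\delta_1,\dots,\delta_k$. Its first part puts $g_0,\dots,g_{k-1}$ in the span of these steps. Hence

$$g_k\perp\delta_i\quad\text{and}\quad g_k\perp\gamma_i\qquad\text{for } 1\le i<k. \tag{10}$$

By (5) and (10), if $Hg_k=g_k$ and $i<k$, then $U_i(H)g_k=P_ig_k=g_k$. Since $H_0=I$, we get

$$H_ig_k=g_k\qquad\text{for } 0\le i<k. \tag{11}$$

Thus (8) becomes $d_{k+1}=-P_kg_k$. This vector is orthogonal to $\gamma_k$ because it lies in the range of $P_k$. It is orthogonal to each earlier $\gamma_i$ because $g_k$ and $\delta_k$ both are. This proves (9).

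The recurrence $d_{k+1}=-P_kg_k$ does not involve $Q$, so every $Q$ gives the same directions and points as $Q=\emptyset$. We saw that each gradient is orthogonal to its predecessors, so at most $n$ are nonzero. Finally, (6), (9) and (1) give $g_k^TH_kg_k=g_k^TP_kg_k=g_k^Tg_k$. The second identity in (7) is (11), and is trivial when $g_j=0$. ∎

Taking $H_0=I$, as in [2], loses nothing. For a positive definite $H_0=LL^T$, the substitution $x=Ly$ replaces $d$, $g$ and $H$ by $L^{-1}d$, $L^Tg$ and $L^{-1}HL^{-T}$. It preserves (3) and (4) and turns $H_0$ into $I$. The combined algorithm then coincides with CG in the fixed metric $H_0$.

## The case of a single step

Theorem 1 of [2] is phrased as an inductive step. It supposes that the algorithm has followed ordinary CG up to $x_k$, and that the current metric $H$ satisfies

$$g_{k-1}^THg_{k-1}=g_{k-1}^Tg_{k-1},\qquad Hg_j=g_j\quad\text{for } j\ge k, \tag{12}$$

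where the $g_j$ are the ordinary CG gradients. It concludes that the next direction is the CG direction and that the next metric $H^*$ satisfies (7). There $H=H_{k-1}$ and $H^*=H_k$, so we have proved these conclusions outright.

They also hold for any other metric $H$ satisfying (12), whatever its origin. Without an update, $H^*=H$ and (12) reduces (3) to its form for $H=I$. With an update, (5) gives $H^*g_j=P_kg_j$ for $j\ge k$. This vector is $-d_{k+1}$ for $j=k$ by (9), and $g_j$ for $j>k$ by (10), while $g_k^TP_kg_k=g_k^Tg_k$ as before.

## The case of an update at every step

When $Q$ contains every positive integer, the combined algorithm is the BFGS algorithm. Theorem 1 then gives Nazareth's result [6] that, on a strictly convex quadratic with exact searches, the BFGS and CG directions are equal and not merely parallel.

## The case $\alpha\ne0$

The other updates of the Broyden family have the form

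$$U_k(H)-\alpha ww^T,\qquad w=\frac{H\gamma_k}{\gamma_k^TH\gamma_k}-\frac{\delta_k}{\delta_k^T\gamma_k}.$$

Buckley showed by an example that his theorem can fail for them. Relation (11) shows that it fails for every $\alpha\ne0$ when the first such update follows a CG step.

Let the combined algorithm run up to $x_k$, where $k\ge2$, $k-1\notin Q$ and $g_k\ne0$, and make this update there. The matrix $H=H_{k-1}=H_{k-2}$ fixes $g_k$ and $g_{k-1}$ by (11), so $H\gamma_k=\gamma_k$. The new direction is $\tilde d=d_{k+1}+\alpha(w^Tg_k)w$, where $d_{k+1}$ is the CG direction. By (9) and the orthogonality of the gradients,

$$\gamma_{k-1}^T\tilde d=-\alpha\,\frac{\|g_k\|^2\,\|g_{k-1}\|^2}{\|\gamma_k\|^4}\ne0.$$

The CG step from $x_k$ is nonzero and orthogonal to $\gamma_{k-1}$, so no step along $\tilde d$ reaches the next CG point.
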